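# Tensor Discriminant Analysis with a Misspecified Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Discriminant analysis with tensor envelope (DATE) assumes that, on each mode, the class means differ only inside a small reducing subspace of the covariance. A generic low-rank mean has no such subspace. Nevertheless, the likelihood-based estimator DATE-L has been observed to classify well without one, whereas the eigenvector-based DATE-D does not. We determine when this robustness occurs. Let $p_m$ be the length of mode $m$ and $p_{-m}$ the product of the other lengths. For a low-rank signal spread evenly over the spectrum, DATE-L needs a working dimension of order $\min(p_m,p_{-m})$. If $p_m\ll p_{-m}$ on every mode, it is no better than the best selection of eigenvectors. If $p_m\gg p_{-m}$ on one mode, it succeeds where every such selection fails, and we obtain its exact limiting error as a water-filling formula. The formula follows from a sharp arcsine inequality for projections that almost commute with a self-adjoint operator.

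*Key words and phrases:* Commutator; Dimension reduction; Model misspecification; Tensor envelope.

## 1. Introduction

Classifying tensor data requires structure, because a tensor usually has far more entries than there are observations. Likelihood-based methods combine a separable covariance with sparsity or fusion (Molstad & Rothman 2019, Pan et al. 2019), or with a low-rank discriminant tensor (Chen et al. 2024). Envelope methods (Cook et al. 2010, Li & Zhang 2017) go further and tie the mean to the eigenspaces of the covariance.

Wang, Wang & Zhang (2024) introduced the DATE model and two estimators for it. DATE-L maximizes the likelihood, and DATE-D selects covariance eigenvectors. In their experiment TDA1, the mean has low rank but is unrelated to the eigenvectors, so the true envelope is the whole space. DATE-L was still the best classifier at working dimensions between 5 and 15 out of 20, while DATE-D improved only as the dimension approached 20. The authors suggested that DATE-L is the more robust estimator. We ask what error DATE-L converges to when there is no small envelope, and how the answer depends on the shape of the tensor.

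To our knowledge, existing envelope theory does not address this question. Model-free results relax the distributional assumptions but still target an exact envelope (Cook & Zhang 2015, Zhang & Mai 2018). So do high-dimensional analyses (Zhang et al. 2023), including exact risk calculations (Kwon & Zou 2023, Jacobson & Kwon 2025). Inner envelopes (Su & Cook 2012) allow the envelope to be the whole space, but require another exact reducing subspace. General theory (White 1982) says that a misspecified likelihood targets a Kullback–Leibler projection. Here that projection solves a non-convex problem on a product of Grassmannians, and the task is to evaluate it.

The answer is governed by $\eta_m=(p_m/p_{-m})^{1/2}$. Wang et al. (2024) use this ratio to measure how easily the mode-$m$ covariance is estimated, with small values being favorable. We show that small values also remove the robustness of DATE-L. The likelihood counts an error in that covariance $p_{-m}$ times and an error in the mean only once, so it gives up the mean first. When $\eta_m$ is large, the two costs balance at a working dimension proportional to $p_{-m}$. In that regime we compute exactly how much signal survives in each part of the spectrum.

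The closest mathematical results are in operator theory. Our general upper bound uses the spectral partition from the Weyl–von Neumann theorem (von Neumann 1935). The exact limit starts from the Hilbert transform argument for the quasicentral modulus (Voiculescu 1979, 2018), which alone gives a bound that is not sharp for projections. We insert a weight into that argument and combine it with the positive commutator method of Putnam (1967) and Kato (1968). A construction with orthonormal translates, of a type familiar from wavelets (Daubechies 1992), attains the resulting bound.

Section 2 gives notation and a measure of how far a subspace is from reducing a matrix. Section 3 describes the two estimators under misspecification, and Section 4 states the main results. Section 5 evaluates them for a design of the TDA1 type, and Section 6 discusses their scope. All proofs are in the Supplementary Materials, which follow the references.

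## 2. Background

### 2.1 Notation

We identify a tensor $A\in\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization and write $A_{(m)}$ for its mode-$m$ matricization. Put
$$p=\prod_m p_m,\qquad p_{-m}=p/p_m,\qquad \omega=\sum_m p_{-m}^{-1}.$$
The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the trace norm is $\|\cdot\|_1$. Projections are orthogonal, and $Q=\mathbf I-P$. For a symmetric matrix $H$ and an interval $I$ of length $|I|$, $1_I(H)$ is the corresponding spectral projection. The standard normal distribution function is $\Phi$.

### 2.2 Envelopes and Leakage

A projection $P$ *reduces* $\Sigma>0$ if it commutes with $\Sigma$. The envelope $\mathcal E_\Sigma(A)$ is the smallest reducing subspace that contains the columns of $A$.

**Definition 1.** *For $P=\Gamma\Gamma^T$ with $\Gamma^T\Gamma=\mathbf I$, the leakage of $P$ is*
$$\mathcal I(P)=\log|\Gamma^T\Sigma\Gamma|+\log|\Gamma^T\Sigma^{-1}\Gamma|.$$

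This is the usual envelope objective with the signal removed. It vanishes exactly when $P$ reduces $\Sigma$. Let $H=\log\Sigma$ have eigenvalues $h_i$, let $P_{ij}$ be the entries of $P$ in an eigenbasis of $H$, and put
$$\mathcal C(P)=\sum_{i,j}P_{ij}^2\{\cosh(h_i-h_j)-1\}.$$

**Lemma 1.** *We have $\log\{1+\mathcal C(P)\}\le\mathcal I(P)\le\mathcal C(P)$. Moreover, both*
$$\|QHP\|_F^2=\tfrac12\sum_{i,j}P_{ij}^2(h_i-h_j)^2\qquad\text{and}\qquad\|\Sigma^{-1/2}P\Sigma^{1/2}-P\|_F^2$$
*are at most $\mathcal C(P)$.*

## 3. Discriminant Analysis with a Misspecified Tensor Envelope

### 3.1 The TDA Model

There are two equally likely classes, with
$$X\mid(Y=k)\sim N(\mu_k,\Sigma),\qquad \Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1 .$$
We observe $n/2$ independent tensors from each class. Put $\delta=\mu_2-\mu_1$, $Z=\Sigma^{-1/2}\delta$ and $\Delta=\|Z\|$. The Bayes error is $R=\Phi(-\Delta/2)$.

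On mode $m$, let $H_m=\log\Sigma_m$, let $W_m$ be the logarithm of the condition number of $\Sigma_m$, and let $r_m=\operatorname{rank}\delta_{(m)}$. Leakage with respect to $\Sigma_m$ is written $\mathcal I_m$. The analyst chooses working dimensions $1\le u_m\le p_m$. Mode $m$ is *correctly specified* if $\dim\mathcal E_{\Sigma_m}(\delta_{(m)})\le u_m$, and *misspecified* otherwise.

The dimensions and parameters may vary with $n$. Throughout, $M$ is fixed and
$$0<c_1\le\Delta\le c_2,\qquad \varepsilon_n=\Big\{\Big(p+\sum_m p_m^2\Big)\Big/n\Big\}^{1/2}\to0. \tag{3.1}$$
The second condition makes sampling error negligible, so that the remaining error is due to misspecification. Constants $C$ depend only on $M$ and on the constants in the assumptions.

### 3.2 Likelihood-based Estimation

A *candidate* $\theta$ consists of matrices $\Sigma_m'>0$ and rank-$u_m$ projections $P_m$ that reduce them. Let $\Sigma'$ and $\mathbb P$ be their Kronecker products, and put $\mathbb Q=\mathbf I-\mathbb P$. Let $\widehat\delta=\overline X_2-\overline X_1$, and let $S$ be the pooled within-class covariance with divisor $n$.

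After the means are profiled out, DATE-L is a global minimizer $\widehat\theta$ of
$$\operatorname{tr}(\Sigma'^{-1}S)+\log|\Sigma'|+\tfrac14\widehat\delta^T\mathbb Q\Sigma'^{-1}\mathbb Q\widehat\delta. \tag{3.2}$$
It assigns $X$ to class 2 when $\langle\widehat B,X-\overline X\rangle>0$, where $\widehat B=\Sigma'^{-1}\mathbb P\widehat\delta$ is evaluated at $\widehat\theta$. Its error conditional on the training data is $\widehat R_L$. Our results hold for any choice of global minimizer.

For projections of ranks at most $u_m$, define
$$\mathcal F(P_1,\ldots,P_M)=\sum_m p_{-m}\mathcal I_m(P_m)+\tfrac14\big(\Delta^2-\|\mathbb PZ\|^2\big).$$

**Proposition 1.** *The projections fitted by DATE-L satisfy*
$$\mathcal F(\widehat P_1,\ldots,\widehat P_M)\le\inf\mathcal F+O_P(\omega^{1/2}+\varepsilon_n),$$
$$\widehat R_L=\Phi(-\|\widehat{\mathbb P}Z\|/2)+O_P(\omega^{1/2}+\varepsilon_n).$$

Thus DATE-L trades retained signal against leakage, and leakage on mode $m$ carries the weight $p_{-m}$.

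### 3.3 Decomposition-based Estimation

In the population, DATE-D uses projections that reduce the true $\Sigma_m$. We compare DATE-L with the best rule of this kind. Define
$$\Delta_E=\max\{\|\mathbb PZ\|:\ P_m\text{ has rank }u_m\text{ and reduces }\Sigma_m\},\qquad R_E=\Phi(-\Delta_E/2).$$
The population error of DATE-D is at least $R_E$.

## 4. Theory

The distribution of the signal over the spectrum of mode $m$ is the measure
$$\varrho_m(I)=\|1_I(H_m)Z_{(m)}\|_F^2,$$
which has total mass $\Delta^2$. We use three conditions, each only where it is named.

- (B1) For some $d_m\le p_m$, $\varrho_m(I)\le c_3|I|$ whenever $|I|\ge1/d_m$.
- (B2) The eigenvalues $h_{m,i}$ of $H_m$ are at least $c_4/p_m$ apart, and $\sum_i\varrho_m(\{h_{m,i}\})^2\le c_5/p_m$.
- (B3) We have $p_{-1}\to\infty$ and $u_1/p_{-1}\to\gamma\in(0,\infty)$. The spectrum of $H_1$ lies in a fixed compact interval $J$, and $Z_{(1)}Z_{(1)}^T=VV^T$ with $V\in\mathbb R^{p_1\times r}$ and $r$ fixed. For some partition of $J$ into bins $B$ of common length $h_0=o(1/u_1)$, the histogram
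$$\rho_n(x)=h_0^{-1}V^T1_B(H_1)V,\qquad x\in B,$$
is positive definite on every bin and converges in $L^1(J)$ to a matrix function $\rho$.

Conditions (B1) and (B2) say that the signal is spread over many eigenvectors. An evenly spread signal has $d_m\asymp p_m$. Condition (B3) gives the signal a limiting spectral density. It forces $p_1/u_1\to\infty$, and hence $\eta_1\to\infty$. Section 5 gives a random design in which these conditions hold.

### 4.1 When the Likelihood Is Robust

**Theorem 1.** *(a) If $u_m\ge r_m$ for all $m$, then*
$$\widehat R_L-R\le C\sum_{m\ \mathrm{misspecified}}\frac{p_{-m}r_m^2W_m^2}{u_m}+O_P(\varepsilon_n).$$

*(b) If mode $m$ satisfies (B1), then*
$$\widehat R_L\ge\frac12-C\Big\{\frac{u_m}{\min(d_m,p_{-m})}\Big\}^{1/2}-O_P(\varepsilon_n^{1/2}),\qquad R_E\ge\frac12-C\Big(\frac{u_m}{d_m}\Big)^{1/2}.$$

Part (a) assumes no relation between the mean and the eigenvectors. Suppose that $r_m$ and $W_m$ are bounded and $d_m\asymp p_m$. Then DATE-L approaches the Bayes error if every mode has $u_m\gg p_{-m}$ or $u_m=p_m$. It is no better than guessing if a single mode has $u_m\ll\min(p_m,p_{-m})$. Eigenvector selection always needs $u_m$ of order $p_m$.

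When all $\eta_m$ are small, the two approaches agree even in their constants.

**Theorem 2.** *Suppose that every mode satisfies (B2), and let $\eta=\max_m\eta_m$. Then*
$$\|\widehat{\mathbb P}Z\|^2=\Delta_E^2+O_P(\eta+\varepsilon_n).$$
*In particular, $\widehat R_L-R_E\to0$ in probability if $\eta\to0$.*

For tensors of order at least three with comparable growing sides, optimizing over Grassmannians therefore gains nothing over the best choice of eigenvectors.

### 4.2 The Exact Limiting Error

At most one mode can have $\eta_m\to\infty$, and we take it to be the first. Let $\alpha_n$ be the value of $\Delta_E^2/\Delta^2$ when $u_1$ is replaced by $p_1$. This is the fraction of signal that eigenvector selection on the other modes can retain.

**Theorem 3.** *Assume (B3) and one of the following:*

*(i) modes $2,\ldots,M$ are correctly specified, in which case put $\alpha=1$;*

*(ii) $\delta$ has rank one, modes $2,\ldots,M$ satisfy (B2), and $\alpha_n\to\alpha>0$.*

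*Let $\rho_1(x),\ldots,\rho_r(x)$ be the eigenvalues of $\alpha\rho(x)$. Let $\tau$ be the unique positive solution of*
$$\frac{\pi^2\gamma}{2}\,\tau=\sum_{a=1}^r\int_{\{\rho_a>\tau\}}\arccos\frac{\tau}{\rho_a(x)}\,dx. \tag{4.1}$$
*Then $\widehat R_L\to\Phi(-\Delta_\gamma/2)$ in probability, where*
$$\Delta_\gamma^2=\sum_{a=1}^r\int_{\{\rho_a>\tau\}}\sqrt{\rho_a(x)^2-\tau^2}\,dx. \tag{4.2}$$

DATE-L discards the parts of the spectrum where the signal density is below $\tau$. Elsewhere it retains the density $(\rho_a^2-\tau^2)^{1/2}$. If the $\rho_a$ are bounded away from zero, then $\tau\sim r|J|/(\pi\gamma)$ as $\gamma\to\infty$. The loss on the first mode is then of order $\gamma^{-2}$, compared with the general bound $\gamma^{-1}$ of Theorem 1(a).

### 4.3 An Arcsine Inequality

The main step toward Theorem 3 is a lower bound on the leakage needed to retain a given fraction of the signal.

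**Theorem 4.** *Let $J$ be a compact interval. On $L^2(J;\mathbb C^r)\oplus\mathcal N_k$, let $\mathsf H_k$ be the direct sum of multiplication by $x$ and a self-adjoint operator with spectrum in $J$. Let $P_k$ be finite-rank projections such that $T_k=(\mathbf I-P_k)\mathsf H_kP_k$ satisfies $\|T_k\|\to0$. Suppose that the compressions of $P_k$ to $L^2(J;\mathbb C^r)$ converge weakly. Then the limit is multiplication by a matrix function $0\le\Pi(x)\le\mathbf I$, and*
$$\liminf_k\,2\pi\|T_k\|_1\ \ge\ \sum_{a=1}^r\int_J\arcsin\Pi_{aa}(x)\,dx.$$

The classical Hilbert transform argument gives this inequality with $\arcsin s$ replaced by $s$. That constant is exact for positive contractions increasing to the identity (Voiculescu 2018, Section 7). For projections the arcsine is the correct function: the fitted projections in the proof of Theorem 3 attain equality. At the endpoint $r=1$, $\Pi=1$, the lower bound on $\|T_k\|_1$ is $|J|/4$. This constant also occurs in bounds for the off-diagonal entries of Jacobi matrices (Remling 2011).

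## 5. Numerical Illustration

Consider a rank-one version of TDA1. Let $\Sigma_m=O_m\Lambda_mO_m^T$, where the $O_m$ are independent Haar orthogonal matrices and $\Lambda_m$ has evenly spaced entries from 1 to a fixed $\kappa>1$. Let $\delta$ be a nonrandom rank-one tensor of fixed positive norm, and let every $p_m\to\infty$. The Mahalanobis distance converges in probability to a constant, again denoted by $\Delta$.

Let $\xi=g^2/\lambda$, where $g\sim N(0,1)$ and $\lambda\sim\mathrm{Uniform}(1,\kappa)$ are independent. For $\beta\in(0,1]$, define
$$f(\beta)=E\{\xi\,1(\xi\ge\xi_\beta)\}/E\xi,\qquad \Pr(\xi\ge\xi_\beta)=\beta.$$

**Corollary 1.** *In this design, (B1) holds with $d_m=p_m/\log p_m$ with probability tending to one, and the following limits hold in probability.*

*(a) If $\eta_m\to0$ and $u_m/p_m\to\beta_m>0$ for all $m$, then both $\widehat R_L$ and $R_E$ converge to $\Phi[-\tfrac12\Delta\{\prod_mf(\beta_m)\}^{1/2}]$.*

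*(b) Suppose that $\eta_1\to\infty$, $u_1/p_{-1}\to\gamma\in(0,\infty)$, and $u_m/p_m\to\beta_m>0$ for $m\ge2$. Put $\alpha=\prod_{m\ge2}f(\beta_m)$. Then $R_E\to1/2$, whereas*
$$\widehat R_L\to\Phi\Big(-\frac\Delta2\sqrt{\alpha\sin\psi}\Big),\qquad \frac{\psi}{\cos\psi}=\frac{\pi^2\gamma\alpha\Delta^2}{2(\log\kappa)^2},\quad 0<\psi<\frac\pi2.$$

Table 1 evaluates part (b) with $\alpha=1$. It uses the condition number $\kappa=10$ and the Bayes error of 6.5% from TDA1.

| $\gamma$ | 0.05 | 0.10 | 0.25 | 0.50 | 1.00 |
|---|---|---|---|---|---|
| Retained fraction $\sin\psi$ | 0.384 | 0.620 | 0.869 | 0.955 | 0.986 |
| DATE-L error (%) | 17.41 | 11.65 | 7.90 | 6.95 | 6.63 |
| Best eigenvector rule (%) | 50 | 50 | 50 | 50 | 50 |

Table 1: Values of the limiting formula. No simulation is involved.

The original TDA1 experiment uses small square matrices, which lie outside this limit. For square matrices, Theorem 1(b) shows that the success of DATE-L at a fixed working dimension does not persist as the sides grow.

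## 6. Conclusion and Extensions

The robustness of DATE-L depends on the shape of the tensor. On a mode much longer than the product of the others, the likelihood finds a useful subspace that almost reduces the covariance, and its limiting error is given by (4.2). When every mode is much shorter than the product of the others, it only matches eigenvector selection.

The results concern two balanced classes, the global maximizer of the likelihood, and the large-sample regime (3.1). They do not cover the one-step and 1D algorithms used in practice. For $\eta_m\asymp1$, we obtain the order of the required working dimension but not the exact limiting error.

## Supplementary Materials

### S1. Proof of Lemma 1

Since $\Gamma^T\Sigma^{-1}\Gamma\ge(\Gamma^T\Sigma\Gamma)^{-1}$, the eigenvalues of $(\Gamma^T\Sigma\Gamma)(\Gamma^T\Sigma^{-1}\Gamma)$ are $1+t_i$ with $t_i\ge0$. We have
$$\mathcal I(P)=\sum_i\log(1+t_i),\qquad \sum_it_i=\operatorname{tr}(P\Sigma P\Sigma^{-1})-\operatorname{tr}P^2=\mathcal C(P).$$
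This gives the first assertion.

Next, $2\|QHP\|_F^2=\|HP-PH\|_F^2$, and $d^2/2\le\cosh d-1$. Finally, symmetrizing in $i$ and $j$ with $d_{ij}=h_i-h_j$ gives
$$\|\Sigma^{-1/2}P\Sigma^{1/2}-P\|_F^2=\sum_{i,j}P_{ij}^2\{\cosh d_{ij}-2\cosh(d_{ij}/2)+1\}\le\mathcal C(P).\qquad\square$$

### S2. Proof of Proposition 1

For a candidate $\theta$, put
$$G=\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2},\qquad D=\operatorname{tr}G-p-\log|G|,\qquad \widetilde{\mathbb P}=\Sigma^{-1/2}\mathbb P\Sigma^{1/2}.$$
Because $\mathbb P$ commutes with $\Sigma'$, we have $G=G_P+G_Q$, where
$$G_P=G\widetilde{\mathbb P}=\widetilde{\mathbb P}^TG\widetilde{\mathbb P}\ge0,\qquad G_Q=(\mathbf I-\widetilde{\mathbb P})^TG(\mathbf I-\widetilde{\mathbb P})\ge0.$$
Up to a constant, the population version of (3.2) is $\mathcal L(\theta)=D+\frac14Z^TG_QZ$. Taking $\Sigma'=\Sigma$ shows that $\inf\mathcal L\le\Delta^2/4$. Likewise, $\inf\mathcal F\le\Delta^2/4$.

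**Lemma S1.** *(a) Every candidate satisfies $D\ge\sum_mp_{-m}\mathcal I_m(P_m)$. Conversely, given projections $P_m$ of ranks at most $u_m$, there is a candidate with $D=\sum_mp_{-m}\mathcal I_m(P_m)$ whose projections dominate the $P_m$.*

*(b) If $D$ is bounded, then*
$$\|Q_mH_mP_m\|_F^2\le CD/p_{-m},\qquad \|\log G\|+\|\widetilde{\mathbb P}-\mathbb P\|\le C(\omega D)^{1/2}.$$

*Proof.* (a) Let $\Sigma_m^\circ=P_m\Sigma_mP_m+Q_m\Sigma_mQ_m$. Then $\operatorname{tr}\{(\Sigma_m^\circ)^{-1}\Sigma_m\}=p_m$, and the Schur determinant formula gives $\log|\Sigma_m^\circ|-\log|\Sigma_m|=\mathcal I_m(P_m)$. Hence $\Sigma'=\Sigma^\circ$ gives the stated equality. Ranks can be raised to $u_m$ by adjoining eigenvectors of $\Sigma_m^\circ$.

For any other $\Sigma'$ whose factors are reduced by the $P_m$, we have $\operatorname{tr}(\Sigma'^{-1}\Sigma)=\operatorname{tr}(\Sigma'^{-1}\Sigma^\circ)$. Its value of $D$ is therefore larger by
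$$\operatorname{tr}(\Sigma'^{-1}\Sigma^\circ)-p-\log|\Sigma'^{-1}\Sigma^\circ|\ge0.$$

(b) Part (a) and Lemma 1 give $\mathcal C(P_m)\le CD/p_{-m}$. This proves the first bound and, by telescoping the Kronecker product, the bound on $\widetilde{\mathbb P}-\mathbb P$.

The eigenvalues of $\log G$ form an additive array $x_{i_1\cdots i_M}=\sum_mx_{m,i_m}$. Since $D=\sum(e^x-1-x)$ is bounded, all entries are bounded and $\sum x^2\le CD$. Additive arrays form a subspace of dimension at most $\sum_mp_m$. This subspace is invariant under a transitive group of coordinate permutations, so the diagonal entries of its projection are equal, and hence at most $\sum_mp_m/p=\omega$. Thus $\max x^2\le\omega\sum x^2$. $\square$

*Sampling error.* Put $\widetilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $\widehat Z=\Sigma^{-1/2}\widehat\delta$. Then $\|\widehat Z-Z\|=O_P(\varepsilon_n)$. Apart from a term free of $\theta$, criterion (3.2) differs from $\mathcal L$ by
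$$\langle G-\mathbf I,\widetilde S-\mathbf I\rangle+\tfrac14(\widehat Z^TG_Q\widehat Z-Z^TG_QZ). \tag{S.1}$$

The matrix $n\widetilde S$ is standard Wishart with $n-2$ degrees of freedom. For fixed $A$ with $\|A\|_F=1$, Bernstein's inequality gives
$$|\langle A,\widetilde S-\mathbf I\rangle|\le C\{(t/n)^{1/2}+t/n+p^{1/2}/n\}$$
with probability at least $1-2e^{-t}$. Take a $1/(2M)$-net of the unit sphere of each $\mathbb R^{p_m\times p_m}$. The product of these nets has at most $\exp(C\sum_mp_m^2)$ points. The supremum over Kronecker products $A$ of unit norm is at most twice the maximum over that product, so it is $O_P(\varepsilon_n)$.

Let $G_m$ be the Kronecker factors of $G$. Then $G-\mathbf I$ lies in $\bigotimes_m\operatorname{span}(G_m,\mathbf I)$, so it is a sum of at most $2^M$ mutually orthogonal Kronecker products. Also $\|G-\mathbf I\|_F\le C(1+D)$, because $(g-1)^2\le C(s+s^2)$ for $s=g-1-\log g$. Hence (S.1) is $O_P(\varepsilon_n)\{1+\mathcal L(\theta)\}$ uniformly in $\theta$, and
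$$\mathcal L(\widehat\theta)\le\inf\mathcal L+O_P(\varepsilon_n). \tag{S.2}$$
The minimizer exists, since $S>0$ almost surely for $n\ge p+2$ and the sublevel sets in $(\Sigma',\mathbb P)$ are then compact.

For bounded $D$, Lemma S1(b) gives $Z^TG_QZ=\Delta^2-\|\mathbb PZ\|^2+O(\omega^{1/2})$. Together with both directions of Lemma S1(a) and (S.2), this proves the first assertion.

*Classification error.* Evaluate all quantities at $\widehat\theta$, and put $y=\widetilde{\mathbb P}\widehat Z$ and $b=\Sigma^{1/2}\widehat B=Gy$. Almost surely $y\ne0$. Otherwise, choosing eigenvectors of the $\Sigma_m'$ that capture a nonzero coordinate of $\widehat\delta$ would lower (3.2).

Since $\|\Sigma^{-1/2}(\overline X-E\overline X)\|=O_P(\varepsilon_n)$, the error of this linear rule is
$$\widehat R_L=\Phi(-\widehat\Delta/2)+O_P(\varepsilon_n),\qquad \widehat\Delta=\frac{\langle b,\widehat Z\rangle}{\|b\|}=\frac{y^TGy}{\|Gy\|}. \tag{S.3}$$
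We have $e^{-2\|\log G\|}\|y\|\le\widehat\Delta\le\|y\|$. Lemma S1(b) now gives $\widehat\Delta=\|\widehat{\mathbb P}Z\|+O_P(\omega^{1/2}+\varepsilon_n)$. $\square$

### S3. Proof of Theorem 1

(a) On a correctly specified mode, let $P_m$ project onto the envelope. On a misspecified mode, cover the spectrum of $H_m$ by $k=\lfloor u_m/r_m\rfloor\ge u_m/(2r_m)$ disjoint intervals of length $\ell=W_m/k$. If $\ell>1$, then $r_m^2W_m^2/u_m\ge1/2$ and the claim is trivial.

Otherwise, let $P_m$ project onto the sum of the column spaces of $1_I(H_m)\delta_{(m)}$ over these intervals. It has rank at most $kr_m$ and commutes with each $1_I(H_m)$. Lemma 1 gives
$$\mathcal I_m(P_m)\le kr_m(\cosh\ell-1)\le kr_m\ell^2\le2r_m^2W_m^2/u_m.$$
Since $\mathbb P\delta=\delta$, Lemma S1(a) yields $\inf\mathcal L\le2\sum p_{-m}r_m^2W_m^2/u_m$, with the sum over misspecified modes.

At $\widehat\theta$ we have $\widehat Z-b=(\mathbf I-G)\widehat Z+G_Q\widehat Z$ and $\|G_QZ\|^2\le\|G\|Z^TG_QZ$. By Lemma S1(b) and $\omega\le M$,
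$$\|\widehat Z\|^2-\widehat\Delta^2=\min_t\|\widehat Z-tb\|^2\le C\mathcal L(\widehat\theta)+O_P(\varepsilon_n).$$
The claim follows from (S.2), (S.3), $\widehat\Delta\ge0$ and $\Delta\ge c_1$.

(b) Work at $\widehat\theta$, and put $T=Q_mH_mP_m$ and $s=\|P_mZ_{(m)}\|_F^2\ge\|\mathbb PZ\|^2$. Lemma S1(b) gives
$$Z^TG_PZ\le C(s+\omega),\qquad Z^TGZ\ge\Delta^2-C(\omega D)^{1/2}.$$
Insert these into $\mathcal L=D+\frac14Z^T(G-G_P)Z\le\Delta^2/4+O_P(\varepsilon_n)$. It follows that
$$p_{-m}\|T\|_F^2\le CD\le C(s+\omega)+O_P(\varepsilon_n). \tag{S.4}$$

We next use the weighted Cauchy–Schwarz argument associated with Carlson's (1934) inequality. Let $g_j$ be an orthonormal eigenbasis of $P_mH_mP_m$ on the range of $P_m$, with eigenvalues $a_j$. Then $(H_m-a_j)g_j=Tg_j$. For $w\ge1/d_m$,
$$\|Z_{(m)}^Tg_j\|^2\le(w^2+\|Tg_j\|^2)\int\frac{\varrho_m(dx)}{w^2+(x-a_j)^2}\le\frac Cw\,(w^2+\|Tg_j\|^2),$$
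where the last step applies (B1) to consecutive intervals of length $w$. Summing over $j$ gives $s\le C(u_mw+\|T\|_F^2/w)$.

Choose $w=\max(1/d_m,C'/p_{-m})$ with $C'$ large. By (S.4),
$$s\le Cu_mw+(s+\omega)/2+O_P(\varepsilon_n).$$
Also $\omega\le M/\min(p_m,p_{-m})$, since $p_{-l}\ge p_m$ for $l\ne m$. Hence
$$s+\omega\le Cu_m/\min(d_m,p_{-m})+O_P(\varepsilon_n),$$
and Proposition 1 gives the bound on $\widehat R_L$.

Finally, a reducing subspace of dimension $u_m$ lies in the sum of at most $u_m$ eigenspaces. By (B1), each carries mass at most $c_3/d_m$. Thus $\Delta_E^2\le c_3u_m/d_m$. $\square$

### S4. Proof of Theorem 2

Use the eigenbases of the $\Sigma_m$, and consider projections for which $\sum_mp_{-m}\mathcal I_m(P_m)$ is bounded. In $Z^T\mathbb PZ$, replace the $P_m$ by their diagonal parts, one mode at a time.

Let $z_i$ be the rows of $Z_{(m)}$ and put $w_i=\|z_i\|^2$. The replacement on mode $m$ changes the value by $\sum_{i\ne j}(P_m)_{ij}z_i^TAz_j$ for some $A$ with $\|A\|\le1$. By Cauchy–Schwarz, Lemma 1 and (B2), its absolute value is at most
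$$\sqrt2\,\|Q_mH_mP_m\|_F\Big\{\sum_{i\ne j}\frac{w_iw_j}{(h_{m,i}-h_{m,j})^2}\Big\}^{1/2}\le Cp_{-m}^{-1/2}\,p_m\Big(\sum_iw_i^2\Big)^{1/2}\le C\eta_m. \tag{S.5}$$
Here we ordered the eigenvalues and used $\sum_{i\ne j}w_iw_j/(i-j)^2\le(\pi^2/3)\sum_iw_i^2$.

The diagonal of $P_m$ has entries in $[0,1]$ with sum at most $u_m$. It is therefore a convex combination of coordinate projections of rank at most $u_m$. By multilinearity, $\|\mathbb PZ\|^2\le\Delta_E^2+C\eta$. This applies to DATE-L by (S.2) and Lemma S1(a).

Conversely, $\inf\mathcal F\le(\Delta^2-\Delta_E^2)/4$ and $\omega\le M\eta^2$. Proposition 1 gives $\|\widehat{\mathbb P}Z\|^2\ge\Delta_E^2-O_P(\eta+\varepsilon_n)$, and then the assertion about $\widehat R_L$. $\square$

### S5. Proof of Theorem 4

Write $[A,B]=AB-BA$. Since $\|[\mathsf H_k,P_k]\|=\|T_k\|\to0$, the weak limit commutes with multiplication by $x$. It is therefore multiplication by a matrix function $\Pi$, and $0\le\Pi\le\mathbf I$. Pass to a subsequence attaining the lower limit, and suppress $k$.

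Partition $J$ into finitely many intervals $I$. Let $K$ vanish on $\mathcal N$ and act on each $L^2(I;\mathbb C^r)$ by
$$(Kg)(x)=\frac1{i\pi}\,\mathrm{p.v.}\!\int_I\frac{g(y)}{x-y}\,dy.$$
The Hilbert transform is an isometry of $L^2(\mathbb R)$, so $K$ is a self-adjoint contraction. Let $e_{Ia}$ be $1_I$ times the $a$th coordinate vector. Then
$$i[\mathsf H,K]=\frac1\pi\sum_{I,a}e_{Ia}e_{Ia}^*. \tag{S.6}$$

On the range of $P$, define $L=PKP$ and $N=QKP$. Put $y_{Ia}=Pe_{Ia}$, and let $\nu_{Ia}$ be the spectral measure of $L$ at $y_{Ia}$. Along a further subsequence, each $\nu_{Ia}$ converges weakly to a measure $\bar\nu_{Ia}$ on $[-1,1]$. Its mass is $|I|s_{Ia}$, where $s_{Ia}$ is the average of $\Pi_{aa}$ over $I$.

*Step 1: a weighted trace bound.* Compressing (S.6) to the range of $P$ gives
$$\frac1\pi\sum_{I,a}y_{Ia}y_{Ia}^*=i[P\mathsf HP,L]+i(T^*N-N^*T).$$
Fix $\epsilon>0$ and let $\chi(c)=(1+\epsilon-c^2)^{-1/2}$. Multiply by $\chi(L)$ and take traces. The commutator contributes zero, because the space is finite dimensional and $\chi(L)$ commutes with $L$. Moreover,
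$$N^*N=PK^2P-L^2\le\mathbf I-L^2,$$
so $\|N\chi(L)\|\le1$. Consequently,
$$\sum_{I,a}\int\chi\,d\nu_{Ia}\le2\pi\|T\|_1. \tag{S.7}$$

*Step 2: $\bar\nu_{Ia}$ has a density bounded by $|I|/2$.* Let $\zeta(x)$ be $x$ minus the midpoint of $I$, clipped to $[-|I|/2,|I|/2]$. It is constant on every other interval of the partition, so
$$i[\zeta(\mathsf H),K]=\frac1\pi\sum_ae_{Ia}e_{Ia}^*.$$
Uniform polynomial approximation of $\zeta$ on $J$ shows that $\|[\zeta(\mathsf H),P]\|\to0$. Hence, with $A=P\zeta(\mathsf H)P$ and $y=y_{Ia}$,
$$\pi^{-1}yy^*\le i[A,L]+o(1)\mathbf I.$$

The derivative of $e^{-itL}Ae^{itL}$ is $e^{-itL}i[A,L]e^{itL}$, and $2\|A\|\le|I|$. Integrating over a fixed interval $[-t_0,t_0]$ gives
$$\frac1\pi\int_{-t_0}^{t_0}e^{-itL}yy^*e^{itL}\,dt\le\{|I|+o(1)\}\mathbf I.$$
Evaluate this inequality at the vector $g(L)y$, where $g$ is real and continuous. Let $k\to\infty$ and then $t_0\to\infty$ to obtain
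$$\frac1\pi\int_{\mathbb R}\Big|\int e^{itc}g(c)\,\bar\nu_{Ia}(dc)\Big|^2dt\le|I|\int g^2\,d\bar\nu_{Ia}.$$
Taking $g=1$ shows that $\bar\nu_{Ia}$ has a square-integrable density $v$. Plancherel's identity then gives $2\int g^2v^2\le|I|\int g^2v$ for every such $g$. Thus $v\le|I|/2$ almost everywhere.

*Step 3: conclusion.* The function $\chi$ is even and increases with $|c|$. Among densities bounded by $|I|/2$ with mass $|I|s_{Ia}$, its integral is smallest for the density equal to $|I|/2$ on $[-s_{Ia},s_{Ia}]$. Passing to the limit in (S.7) and letting $\epsilon\downarrow0$ yields
$$\liminf2\pi\|T\|_1\ge\sum_{I,a}\frac{|I|}2\int_{-s_{Ia}}^{s_{Ia}}\frac{dc}{\sqrt{1-c^2}}=\sum_{I,a}|I|\arcsin s_{Ia}.$$
Along dyadic partitions, the averages converge to $\Pi_{aa}$ almost everywhere. Dominated convergence completes the proof. $\square$

### S6. Proof of Theorem 3

Condition (B3) implies $\omega\to0$ and $\eta_m^2\le p_{-1}/p_1\to0$ for $m\ge2$. By Proposition 1, it suffices to prove a deterministic statement: every sequence with $\mathcal F\le\inf\mathcal F+o(1)$ satisfies $\|\mathbb PZ\|^2\to\Delta_\gamma^2$.

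Replace $V$ by $\sqrt\alpha V$, and rescale $\rho_n$ and $\rho$ accordingly. Write $H=H_1$ and $u=u_1$. For projections of rank at most $u$, put
$$\mathcal F_1(P)=p_{-1}\mathcal I_1(P)-\tfrac14\|PV\|_F^2.$$

*Step 1: reduction to one mode.* Along a sequence as above, $\sum_mp_{-m}\mathcal I_m(P_m)$ is bounded and
$$\|\mathbb PZ\|^2\le\|P_1V\|_F^2+o(1).$$
In case (i) this is immediate. In case (ii) it follows by applying (S.5) to modes $2,\ldots,M$ and using the rank-one factorization of $Z$.

In both cases, suitable reducing projections on modes $2,\ldots,M$ give equality up to $o(1)$, uniformly in $P_1$. Hence $\inf\mathcal F\le\Delta^2/4+\inf\mathcal F_1+o(1)$. On the other hand,
$$\mathcal F\ge\Delta^2/4+\mathcal F_1(P_1)+\tfrac14\big(\|P_1V\|_F^2-\|\mathbb PZ\|^2\big).$$
It follows that $\mathcal F_1(P_1)\le\inf\mathcal F_1+o(1)$ and $\|P_1V\|_F^2-\|\mathbb PZ\|^2\to0$.

*Step 2: the limiting problem.* For measurable $\psi_a:J\to[0,\pi/2]$, define
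$$\mathcal G(\psi)=\frac1{4\pi^2\gamma}\Big(\sum_a\int\psi_a\Big)^2-\frac14\sum_a\int\rho_a\sin\psi_a.$$
The right side of (4.1) is continuous and nonincreasing in $\tau>0$, with a positive limit at zero. So (4.1) has a unique positive root.

Let $\psi_a^*=\arccos(\tau/\rho_a)$ where $\rho_a>\tau$, and $\psi_a^*=0$ elsewhere. Then $\Psi=\sum_a\int\psi_a^*$ equals $\pi^2\gamma\tau/2$. Bounding the square from below by its tangent at $\Psi$ gives
$$4\{\mathcal G(\psi)-\mathcal G(\psi^*)\}\ge\sum_a\int\big\{(\tau\psi_a-\rho_a\sin\psi_a)-(\tau\psi_a^*-\rho_a\sin\psi_a^*)\big\}.$$
For each $x$, $\psi_a^*(x)$ is the unique minimizer of $\tau t-\rho_a(x)\sin t$ on $[0,\pi/2]$. Thus $\psi^*$ is the almost everywhere unique minimizer of $\mathcal G$. Also $\sum_a\int\rho_a\sin\psi_a^*=\Delta_\gamma^2$.

*Step 3: an embedding.* Let $\mathcal V$ be the sum over bins of the column spaces of $1_B(H)V$, and let $\mathcal N=\mathcal V^\perp$. The map
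$$1_B(H)Vc\ \longmapsto\ 1_B\,\rho_n^{1/2}c$$
is an isometry from $\mathcal V$ onto the functions in $L^2(J;\mathbb R^r)$ that are constant on bins. We use it to identify $\mathbb R^{p_1}$ with a subspace of $L^2(J;\mathbb R^r)\oplus\mathcal N$.

The columns of $V$ become those of $\rho_n^{1/2}$. They converge in $L^2$ to those of $\rho^{1/2}$, by the inequality $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_1$ for $A,B\ge0$ (Powers & Størmer 1970).

Round each eigenvalue of $H$ to the midpoint of its bin, obtaining $\widetilde H$. Both $\mathcal V$ and $\mathcal N$ reduce $\widetilde H$. Let $\mathsf H$ be the direct sum of multiplication by $x$ and $\widetilde H|_{\mathcal N}$. Then
$$\|\mathsf Hg-Hg\|\le h_0\|g\|,\qquad g\in\mathbb R^{p_1}. \tag{S.8}$$

*Step 4: the lower bound.* Suppose that $p_{-1}\mathcal I_1(P)$ is bounded, and put $T=(\mathbf I-P)\mathsf HP$ in the enlarged space. Lemma 1 and (S.8) give
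$$\|T\|_F\le\{e^{\mathcal I_1(P)}-1\}^{1/2}+h_0u^{1/2}.$$
Since $h_0u\to0$, we have $\|T\|\to0$ and
$$\|T\|_1^2\le u\|T\|_F^2\le\gamma\,p_{-1}\mathcal I_1(P)+o(1).$$

Complexify the space, and change basis measurably at each $x$ so that $\rho(x)$ is diagonal. This leaves $\mathsf H$ unchanged. Every subsequence has a further subsequence along which the compressions of $P$ to $L^2$ converge weakly. Write $\Pi_{aa}=\sin\psi_a$ for the limit. By Step 3 and Theorem 4, along this subsequence,
$$\|PV\|_F^2\to\sum_a\int\rho_a\sin\psi_a,\qquad \liminf\mathcal F_1(P)\ge\mathcal G(\psi). \tag{S.9}$$

*Step 5: an extremal function.* Fix $\psi\in(0,\pi/2)$. Put $q=\tan(\pi/4-\psi/2)$ and $s_k=(\sin\psi)^{1/2}q^{|k|}$ for $k\in\mathbb Z$. Summing geometric series gives $\sum_ks_k^2=1$ and $\sum_ks_ks_{k+1}=\cos\psi$. Define
$$F(k+t)=\frac{s_k\sin\{(1-t)\psi\}+s_{k+1}\sin(t\psi)}{\sin\psi}\quad(0\le t\le1),\qquad \phi(x)=\int F(t)e^{2\pi ixt}\,dt.$$

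The curve $t\mapsto\{F(k+t)\}_k$ is a great-circle arc of speed $\psi$ on the unit sphere of $\ell^2$. Hence $\sum_kF(k+t)^2=1$ and $\int F'^2=\psi^2$. The function $F$ is even, continuous and exponentially decaying, and $F''$ is a finite measure. So $\phi$ is real, Lipschitz and $O(x^{-2})$. By Plancherel's identity, its integer translates are orthonormal, and
$$\Big(\int\phi\Big)^2=F(0)^2=\sin\psi,\qquad \int x^2\phi^2=\frac{\psi^2}{4\pi^2}.$$

Multiply $\phi$ by a compactly supported Lipschitz cutoff with values in $[0,1]$, equal to one on a large interval. Call the result $\phi_\psi$. As the interval grows, $\sup_x\sum_j|(\phi-\phi_\psi)(x-j)|\to0$. By Schur's test, for any $\epsilon>0$ we can make the Gram matrix of the translates of $\phi_\psi$ lie within $\epsilon$ of $\mathbf I$ in operator norm, with
$$\Big(\int\phi_\psi\Big)^2\ge(1-\epsilon)\sin\psi,\qquad \int x^2\phi_\psi^2\le\frac{\psi^2}{4\pi^2}.$$

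*Step 6: the upper bound.* Fix a small $\epsilon>0$. Let $\bar\rho$ be the average of $\rho$ over a dyadic partition of $J$ into intervals $I$ of length at most $\epsilon$. On $I$, let $\bar\rho$ have eigenvalues $\rho_{Ia}$ and orthonormal eigenvectors $c_{Ia}$. Keep only the pairs with $\rho_{Ia}>\tau$, and put
$$\psi_{Ia}=\arccos(\tau/\rho_{Ia}),\qquad \bar\Psi=\sum_{I,a}|I|\psi_{Ia},\qquad h_{Ia}=\frac{\bar\Psi}{u\psi_{Ia}}.$$
For a fine enough partition, each of
$$\|\bar\rho^{1/2}-\rho^{1/2}\|_{L^2},\qquad|\bar\Psi-\Psi|,\qquad\Big|\sum_{I,a}|I|\rho_{Ia}\sin\psi_{Ia}-\Delta_\gamma^2\Big|$$
is at most $\epsilon$. Fix such a partition.

Let $\tilde x$ be the midpoint of the bin containing $x$, and define
$$g_{Iaj}(x)=h_{Ia}^{-1/2}\,\phi_{\psi_{Ia}}(\tilde x/h_{Ia}-j)\,c_{Ia}.$$
Use the integers $j$ for which the support of $\phi_{\psi_{Ia}}(\cdot/h_{Ia}-j)$ lies in $I$, at distance at least $h_{Ia}$ from its endpoints. There are $|I|/h_{Ia}-O(1)$ such integers for each pair, and at most $u$ in total. By Step 3, for large $n$ each $g_{Iaj}$ is a vector in the range of $1_I(H)$. Let $P$ project onto the span of these vectors.

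Since $h_0/h_{Ia}\to0$, the relevant Riemann sums converge to the integrals of Step 5, uniformly in $j$. The Gram matrix of the $g_{Iaj}$ has a bounded number of nonzero entries in each row, so it eventually lies within $2\epsilon$ of $\mathbf I$. Using $QHg_{Iaj}=Q(H-jh_{Ia})g_{Iaj}$ and (S.8), for large $n$,
$$\|QHP\|_F^2\le\frac1{1-2\epsilon}\sum_{I,a,j}\|(H-jh_{Ia})g_{Iaj}\|^2\le(1+C\epsilon)\sum_{I,a}\frac{|I|h_{Ia}\psi_{Ia}^2}{4\pi^2}=(1+C\epsilon)\frac{\bar\Psi^2}{4\pi^2u}.$$
The projection $P$ commutes with every $1_I(H)$. Since $\cosh d-1\le\frac12d^2\cosh\epsilon$ for $|d|\le\epsilon$, Lemma 1 gives $\mathcal I_1(P)\le\cosh(\epsilon)\|QHP\|_F^2$.

Applying $P$ to the columns of $\bar\rho^{1/2}$, we also have
$$\|P\bar\rho^{1/2}\|_F^2\ge\frac1{1+2\epsilon}\sum_{I,a,j}\Big\|\int\bar\rho^{1/2}g_{Iaj}\Big\|^2\ge(1-C\epsilon)\sum_{I,a}|I|\rho_{Ia}\sin\psi_{Ia}.$$
Replacing $\bar\rho^{1/2}$ by $\rho_n^{1/2}$, which represents $V$, changes the norm by at most $\epsilon+o(1)$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ gives
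$$\limsup_n\,\inf\mathcal F_1\le\frac{\Psi^2}{4\pi^2\gamma}-\frac{\Delta_\gamma^2}4=\mathcal G(\psi^*). \tag{S.10}$$

Finally, apply (S.9) to the sequence $P_1$ of Step 1. By (S.10), every subsequential limit $\psi$ minimizes $\mathcal G$, so $\psi=\psi^*$ by Step 2. Hence $\|P_1V\|_F^2\to\Delta_\gamma^2$, and Step 1 gives $\|\mathbb PZ\|^2\to\Delta_\gamma^2$. The agreement of (S.9) and (S.10) also forces equality in Theorem 4 along these subsequences. $\square$

### S7. Proof of Corollary 1

On each mode, the signal masses have the joint distribution of
$$w_i=\Delta^2\,\frac{g_i^2/\lambda_i}{\sum_jg_j^2/\lambda_j},$$
where the $g_i$ are independent standard normal variables. The spacings of the $\log\lambda_i$ lie between two constant multiples of $1/p_m$. A chi-squared tail bound and a union bound over intervals of length $(\log p_m)/p_m$ give (B1). The law of large numbers gives (B2). It also shows that the largest $u_m$ masses sum to $\Delta^2f(\beta_m)+o_P(1)$. Since $Z$ has rank one, the retained fractions multiply across modes, and part (a) follows from Theorem 2.

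For part (b), Cauchy–Schwarz and (B2) give $\Delta_E^2\le C(u_1/p_1)^{1/2}\to0$. Take $J=[0,\log\kappa]$, and choose $h_0$ with $1/p_1\ll h_0\ll1/u_1$. Uniformly in $x$, the bin at $x$ contains
$$\{1+o(1)\}\,p_1h_0e^x/(\kappa-1)\to\infty$$
eigenvalues, each with $\lambda_i^{-1}=\{1+o(1)\}e^{-x}$. The histogram is therefore almost surely positive. The variance bound for the average of the $g_i^2$ in each bin shows that it converges in $L^1$, in probability, to the constant $\Delta^2/\log\kappa$.

Passing to almost surely convergent subsequences, we may apply Theorem 3(ii) conditionally on the covariances. With $\rho_1=\alpha\Delta^2/\log\kappa$ and $\tau=\rho_1\cos\psi$, equations (4.1) and (4.2) become the stated formulas. $\square$
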